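\documentclass[preprint,12pt]{elsarticle}

\makeatletter
\def\ps@pprintTitle{%
  \def\@oddhead{}\def\@evenhead{}\def\@oddfoot{}\def\@evenfoot{}}
\makeatother

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\XX}{\mathfrak{X}}
\newcommand{\fIIS}{f^{IIS}}
\newcommand{\rest}{\mathrm{rest}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the characterization of the intersection initial
segment rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Intersection Initial Segment (IIS) rule turns opinions on sets of
alternatives into a ranking of the alternatives. For a finite set of at least
three alternatives, Suzuki, Moretti and Aleandri (2025) characterized it by
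five axioms, among the rules that assign a weak order to every state of
opinion. We give a shorter proof of their theorem, with no auxiliary lemmas.
It rests on one observation: breaking ties between sets never destroys an
initial segment of their order. The uniqueness part does not use neutrality.
Hence the other four axioms already characterize the rule, contrary to the
earlier claim that all five are logically independent. We also show that these
four are independent.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Overview of this research}

People who must make a joint decision often hold views on criteria rather than
on the alternatives themselves. Nurmi \cite{Nurmi} discussed this situation for
the choice of a voting rule. Suzuki, Moretti and Aleandri \cite{SMA} model it
by identifying a criterion with the set of alternatives that meet it, and by
ordering all nonempty sets according to the support they receive. Their
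\emph{intersection initial segment} (IIS) rule reads this order from the top.
An alternative drops out at the first level at which some set omits it, and the
later it drops out, the higher it is ranked.

Their main result \cite[Theorem~1]{SMA} concerns a finite set of at least three
alternatives and rules that return a weak order at every state of opinion. It
singles out the IIS rule by five axioms:
\begin{itemize}
\item \emph{Neutrality} (NT): renaming the alternatives in the input renames
them in the output.
\item \emph{Independence of the Worst Set} (IWS): a strict comparison survives
when ties among the least supported sets are broken.
\item \emph{Independence of the Best Set} (IBS): the same holds for ties among
the most supported sets.
\item \emph{Weak Intersection Very Important Player} (WIVIP): if there are two
levels of support, the alternatives common to all sets of the upper level beat
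the others.
\item \emph{Independence of Non-Unanimous Improvement} (INUI): lifting part of
a level just above the rest of it does not affect the comparison of two
alternatives, provided that neither is common to all the lifted sets.
\end{itemize}

We simplify both directions of the proof. To verify the axioms, \cite{SMA}
follows a numerical score through five lemmas, one per axiom. Case distinctions
arise there because splitting a level renumbers the levels below it. We work
with the initial segments themselves, which a split leaves intact, and so no
score has to be recomputed. To prove uniqueness, \cite{SMA} obtains
indifferences from a symmetry argument. We deduce them from the strict
comparisons by moving a single set. This removes NT from the uniqueness proof,
so the shorter argument also gives a stronger statement
(Theorem~\ref{thm:main}).

\subsection{Related literature}

Opinion aggregation is due to Barber\`a and Bossert \cite{BB}, and its
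extension to sets of alternatives to Suzuki \cite{Suzuki}. The axioms IWS and
IBS come from the work of Bernardi, Lucchetti and Moretti \cite{BLM} on the
lexicographic excellence solution (lex-cel) of the social ranking problem. The
only earlier proof of the IIS characterization that we know is the one in
\cite{SMA}.\footnote{All comparisons and statement numbers refer to the arXiv
preprint. The later paper \cite{SAMcons} cites a 2026 reference for the IIS
rule, which we have not seen.} The theorem is restated for social rankings,
still with five axioms, in \cite[Theorem~1]{SAMind}.

Several ingredients below are borrowed. From \cite{SMA} we keep the derivation
of strict comparisons from WIVIP, IBS and IWS, and the use of INUI to merge
levels. The description of the rule in \eqref{eq:key} is given in words in
\cite[Section~2]{SAMcons}. The idea of proving an indifference by splitting the
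worst level in favor of the supposed loser is used by Suzuki, Aleandri and
Moretti \cite[Theorem~2]{SAMind} to characterize lex-cel without NT. What we
add is the use of \eqref{eq:key} in place of the lemmas, the transfer of that
idea to the IIS rule, and the resulting correction of the independence claim
in \cite[Proposition~2]{SMA}.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:axioms} states the
axioms. Section~\ref{sec:char} proves the theorem. The independence of the
axioms, which that proof does not use, is treated in Section~\ref{sec:indep}.
Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

We use the setting of \cite{SMA}. Let $X$ be a finite set of alternatives with
$|X|\ge 3$, and let $\XX$ be the family of its nonempty subsets. For
$\Delta\subseteq\XX$, the set $\bigcap\Delta$ consists of the alternatives that
lie in every member of $\Delta$. A \emph{weak order} is a reflexive, complete
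and transitive relation. By completeness, it is determined by its strict part.

A \emph{state of opinion}, or \emph{state}, is a map
$o\colon\XX\times\XX\to\mathbb{Z}_{\ge0}$, where $o(S,T)$ counts the opinions
that rate $S$ at least as high as $T$. An \emph{opinion aggregator} $f$ assigns
a weak order $f(o)$ on $X$ to every state $o$. We say that $x$ \emph{beats} $y$
at $o$ (under $f$) if $f(o)$ ranks $x$ strictly above $y$.

The \emph{support} of $S$ is $m_o(S)=\sum_{T\in\XX}o(S,T)$. Grouping the sets
of equal support into classes, and listing these by decreasing support, gives
the \emph{quotient order} (q.o.) of $o$,
\[
\Sigma_1\succ\cdots\succ\Sigma_l .
\]
Every ordered partition of $\XX$ is the q.o.\ of some state: put $o(S,S)=l-k$
for $S\in\Sigma_k$, and $o(S,T)=0$ for $S\neq T$. In a q.o., ``$\rest$'' stands
for the class of all sets not listed before it.

The \emph{initial segments} of $o$ are the families
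$U_k=\Sigma_1\cup\cdots\cup\Sigma_k$ for $1\le k\le l$. We also put
$U_0=\emptyset$.

\begin{definition}[IIS rule]
Let $e_o(x)$ be the largest $k\ge1$ with $x\in\bigcap U_k$, or $0$ if there is
none. The \emph{IIS rule} is given by
\[
(x,y)\in\fIIS(o)\iff e_o(x)\ge e_o(y).
\]
\end{definition}

We always have $e_o(x)<l$, because $\bigcap U_l=\bigcap\XX=\emptyset$. Say that
a family $U$ \emph{favors $x$ over $y$} if $x\in\bigcap U$ and
$y\notin\bigcap U$. The sets $\bigcap U_k$ shrink as $k$ grows, so $U_k$ favors
$x$ over $y$ exactly when $e_o(y)<k\le e_o(x)$. Therefore
\begin{equation}\label{eq:key}
e_o(x)>e_o(y)\iff\text{some initial segment of $o$ favors $x$ over $y$.}
\end{equation}

\begin{example}\label{ex:rules}
We take a fragment of the running example of \cite{SMA}, which is based on
\cite{Nurmi}. Let $X=\{b,c,p\}$ consist of the Borda, Copeland and plurality
rules. The Condorcet loser criterion corresponds to $\{b,c\}$, the Condorcet
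winner criterion to $\{c\}$, and consistency to $\{b,p\}$. Suppose that the
q.o.\ is
\[
\{\{b,c\}\}\succ\{\{c\},\{b,p\}\}\succ\rest .
\]
Then $U_1$ favors both $b$ and $c$ over $p$, while $U_2$ and $U_3$ have empty
intersection. The IIS rule ties Borda with Copeland and ranks plurality last.
\end{example}

\section{Axioms for opinion aggregators}\label{sec:axioms}

Let $o$ have q.o.\ $\Sigma_1\succ\cdots\succ\Sigma_l$. A state $o'$ arises from
$o$ by \emph{splitting $\Sigma_k$ into $\Gamma_1\succ\cdots\succ\Gamma_r$}
($r\ge1$) if these families partition $\Sigma_k$ and the q.o.\ of $o'$ is
\[
\Sigma_1\succ\cdots\succ\Sigma_{k-1}\succ\Gamma_1\succ\cdots\succ\Gamma_r
\succ\Sigma_{k+1}\succ\cdots\succ\Sigma_l .
\]
For a permutation $\pi$ of $X$, the renamed state $o^\pi$ is defined by
$o^\pi(\pi(S),\pi(T))=o(S,T)$.\footnote{The formula printed in \cite{SMA} has
$\pi$ and $\pi^{-1}$ interchanged. We follow the intended convention, which is
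the one used in the proof of \cite[Lemma~2]{SMA} and in
\cite[Definition~7]{SAMind}.} Each axiom below is a condition on an aggregator
$f$, required for all $x,y\in X$ and all states $o,o'$.

\begin{axiom}[NT]
For every permutation $\pi$ of $X$, we have $(x,y)\in f(o)$ if and only if
$(\pi(x),\pi(y))\in f(o^\pi)$.
\end{axiom}

\begin{axiom}[IWS]
If $o'$ arises from $o$ by splitting the worst class $\Sigma_l$, and $x$ beats
$y$ at $o$, then $x$ beats $y$ at $o'$.
\end{axiom}

\begin{axiom}[IBS]
If $o'$ arises from $o$ by splitting the best class $\Sigma_1$, and $x$ beats
$y$ at $o$, then $x$ beats $y$ at $o'$.
\end{axiom}

\begin{axiom}[WIVIP]
If the q.o.\ of $o$ is $\Sigma_1\succ\Sigma_2$, and $\Sigma_1$ favors $x$ over
$y$, then $x$ beats $y$ at $o$.
\end{axiom}

\begin{axiom}[INUI]
If $o'$ arises from $o$ by splitting a class $\Sigma_k$ into
$\Delta\succ\Sigma_k\setminus\Delta$, and $x,y\notin\bigcap\Delta$, then
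$(x,y)\in f(o)$ if and only if $(x,y)\in f(o')$.
\end{axiom}

Read from $o'$ to $o$, INUI says that a class $\Delta$ with
$x,y\notin\bigcap\Delta$ can be merged with the next class without changing the
comparison of $x$ and $y$.

\section{Characterization of the IIS opinion aggregator}\label{sec:char}

\begin{theorem}\label{thm:main}
Let $X$ be finite with $|X|\ge3$. An opinion aggregator $f$ satisfies NT, IWS,
IBS, WIVIP and INUI if and only if $f=\fIIS$. The same is true when NT is
omitted from the list.
\end{theorem}

\begin{proof}[Proof of the `if' part]
We read the axioms off \eqref{eq:key}. Its right-hand side is invariant under
renaming, which gives NT. The best class is an initial segment, which gives
WIVIP. A split keeps every initial segment, which gives IWS and IBS. The split
in INUI adds only the segment $U_{k-1}\cup\Delta$, and this favors neither of
$x,y$ over the other because $x,y\notin\bigcap\Delta$. This gives INUI.
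\end{proof}

\begin{proof}[Proof of the `only if' part]
Let $f$ satisfy IWS, IBS, WIVIP and INUI, and let $o$ have q.o.\
$\Sigma_1\succ\cdots\succ\Sigma_l$. Take distinct $x,y\in X$ and put
$k=e_o(x)<l$. The following two claims show that $f(o)$ and $\fIIS(o)$ have the
same strict part, and hence are equal.

\medskip\noindent
\textbf{(i) If $e_o(x)>e_o(y)$, then $x$ beats $y$ at $o$.}
Here $U_k$ favors $x$ over $y$. By WIVIP, $x$ beats $y$ at a state with q.o.\
$U_k\succ\rest$. By IBS, it does so at a state with q.o.
\begin{equation}\label{eq:trunc}
\Sigma_1\succ\cdots\succ\Sigma_k\succ\rest ,
\end{equation}
and by IWS it does so at $o$.

\medskip\noindent
\textbf{(ii) If $e_o(x)=e_o(y)$, then $x$ does not beat $y$ at $o$.}
Suppose that it does. Neither $x$ nor $y$ lies in the intersection of
$\Sigma_{k+1}$, or of any larger family. So INUI lets this class absorb the
later classes one at a time, and $x$ still beats $y$ at a state with q.o.\
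\eqref{eq:trunc}. The last class there contains $\{x\}$ and $\{y\}$, since
every member of $U_k$ contains both $x$ and $y$. By IWS, $x$ beats $y$ at a
state with q.o.
\[
\Sigma_1\succ\cdots\succ\Sigma_k\succ\{\{y\}\}\succ\rest .
\]
But its initial segment $U_k\cup\{\{y\}\}$ favors $y$ over $x$. By
\eqref{eq:key} and (i), $y$ beats $x$ at this state, a contradiction.
\end{proof}

\begin{example}
In Example~\ref{ex:rules}, suppose that an aggregator satisfying the four
axioms ranked $c$ strictly above $b$. It would do the same at
$\{\{b,c\}\}\succ\rest$ by INUI, and then at
$\{\{b,c\}\}\succ\{\{b\}\}\succ\rest$ by IWS. There, however, claim (i) puts
$b$ strictly above $c$.
\end{example}

\begin{remark}
In \cite{SAMind}, unlike \cite{SMA}, IWS and IBS are imposed only when
$l\ge2$. Theorem~\ref{thm:main} also holds for these weaker axioms. The only
step affected is the use of IWS in (ii) when $k=0$, where \eqref{eq:trunc} has
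a single class. In that case, pass to $\{\{x\},\{y\}\}\succ\rest$ by INUI and
then to $\{\{y\}\}\succ\{\{x\}\}\succ\rest$ by IBS. Then $x$ still beats $y$,
which again contradicts (i).
\end{remark}

\subsection{Independence of the axioms}\label{sec:indep}

By Theorem~\ref{thm:main}, NT follows from the other four axioms, whereas
\cite[Proposition~2]{SMA} states that all five are independent. The rule
offered there to separate NT breaks a tie $e_o(x)=e_o(y)$ by a fixed linear
order precisely when $0<e_o(x)<l-1$. This rule violates INUI. For distinct
$x,y,z$, it ties $x$ and $y$ at $\{\{x,y\}\}\succ\rest$ but not at
$\{\{x,y\}\}\succ\{\{z\}\}\succ\rest$. No other axiom can be dropped.

\begin{proposition}\label{prop:indep}
Let $X$ be finite with $|X|\ge3$. For each of WIVIP, INUI, IBS and IWS, some
opinion aggregator violates that axiom and satisfies NT and the other three.
\end{proposition}

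\begin{proof}
By Theorem~\ref{thm:main}, it suffices in each case to find an aggregator
$f\ne\fIIS$ that satisfies NT and the other three axioms. The rules below do
not refer to the names of the alternatives, so they satisfy NT. For a set $E$
of states, let $f_E(o)=X\times X$ if $o\in E$, and $f_E(o)=\fIIS(o)$ otherwise.
Note that $f_E$ meets the requirements of IWS, IBS and INUI whenever $o$ and
$o'$ are both in $E$ or both outside it.

\medskip\noindent
\textbf{On WIVIP.} The constant rule $f(o)=X\times X$ satisfies IWS, IBS and
INUI, and it differs from $\fIIS$.

\medskip\noindent
\textbf{On INUI.} Call a state \emph{linear} if each of its classes has one
member. Let $f$ agree with $\fIIS$, except that at linear states it breaks ties
in favor of the alternative $x$ with the larger $m_o(\{x\})$. Every strict
comparison of $\fIIS$ is one of $f$. This gives WIVIP, and it gives IWS and IBS
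when $o$ is not linear. When $o$ is linear, a split leaves the q.o., and hence
$f(o)$, unchanged. Finally, at a linear state with best class $\{\{a\}\}$, the
IIS rule ties the alternatives other than $a$, and $f$ does not.

\medskip\noindent
\textbf{On IBS.} Take $f_E$, where $E$ consists of the states with
$\Sigma_1=\{X\}$. WIVIP is vacuous on $E$. The split in INUI can neither
destroy nor create the class $\{X\}$ at the top, since $\Delta\ne\{X\}$. So
INUI holds. If $x$ beats $y$ at $o$, then $l\ge2$, so splitting the worst class
leaves $\Sigma_1$ unchanged. So IWS holds. The rule differs from $\fIIS$ at
$\{X\}\succ\{\{a\}\}\succ\rest$.

\medskip\noindent
\textbf{On IWS.} Take $f_E$, where $E$ consists of the states whose q.o.\
begins with $\{\{a\}\}\succ\{X\setminus\{a\}\}$ for some $a\in X$. At such a
state the IIS rule ranks $a$ strictly first, so $f_E\ne\fIIS$. These states
have at least three classes, so WIVIP holds. A split cannot lead out of $E$.
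For IBS and INUI it thus remains to consider $o\notin E$ and $o'\in E$. Then
the first or the second class of $o$ was split into at least two parts. If it
was the first, that class contains $\{a\}$ and $X\setminus\{a\}$, so
$f_E(o)=\fIIS(o)=X\times X=f_E(o')$. If it was the second, only INUI is
concerned, with $\Delta=\{X\setminus\{a\}\}$. Then $x,y\notin\bigcap\Delta$
forces $x=y=a$, and there is nothing to check.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The proof separates the roles of the axioms. WIVIP, IBS and IWS force every
strict comparison that some initial segment supports, and adding INUI excludes
all other strict comparisons. Neutrality is a consequence. Like the original
proof, the argument uses the fact that the aggregator is defined at every state
of opinion. It does not address aggregators defined only on the states induced
by preferences over one fixed list of criteria.

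\end{document}
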